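\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}

\title{The Price of Scale Invariance in\\ Nonconvex Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the worst-case cost of making a first-order method for smooth nonconvex multiobjective optimization independent of the units of the objectives, as gradient normalization aims to do. Suppose that the $m$ gradients have known Lipschitz constants between $L/\rho$ and $L$, that some objective can decrease by at most $D$ on the bounded initial level set, and that the dimension is unrestricted. Steepest descent, which depends on the units, finds an $\eps$-critical point in $O(\kappa)$ evaluations, where $\kappa=LD/\eps^2$. Once $\kappa$ exceeds a constant multiple of $m^3$, we prove that the optimal number of evaluations is $\Theta(\min\{\rho,\sqrt m\}\,\kappa)$ for scale-invariant methods and $\Theta(\min\{\rho,m\}\,\kappa)$ for scale-invariant descent methods. The lower bounds allow randomization, memory and arbitrary trial points. The upper bounds are attained by two deterministic algorithms, one of which also works with auto-conditioned estimates of the Lipschitz constants. An example in two variables shows that the auto-conditioned normalized method AC-NGDM can be slower than its unnormalized counterpart by a factor of order $\rho$.
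\end{abstract}

\section{Introduction}

We study first-order methods for the problem
\begin{equation}\label{eq:mop}
\min_{x\in\R^n} f(x):=\bigl(f_1(x),\ldots,f_m(x)\bigr)^T,
\end{equation}
in which $m\ge2$ and each $f_i$ has an $L_i$-Lipschitz gradient but need not be convex.

The objectives of such a problem often have unrelated units, as in multi-task learning~\citep{sener2018,navon2022}. Multiplying them by positive constants changes neither the Pareto solutions nor the Pareto critical points. It does change the iterates of the steepest descent method of \citet{fliege2000}.

Several methods remove this dependence by normalizing the gradients. \citet{chen2023} divide each gradient by a Barzilai--Borwein curvature estimate. \citet{chen2024} divide it by $L_i$, prove that this improves the linear rate for strongly convex objectives, and propose the study of imbalanced nonconvex objectives as future work. \citet{navon2022} obtain a scale-invariant direction from Nash bargaining. Building on the auto-conditioned stepsizes of \citet{lan2024} and \citet{yagishita2025}, \citet{jiang2026} introduced two methods without line search. AC-SDM uses one curvature estimate for all objectives, and AC-NGDM divides $\nabla f_i$ by its own estimate $\gamma_i$. Apart from the common initial value of the estimates, AC-NGDM does not depend on the units. Jiang proves an $O(k^{-1/2})$ rate for the steps of both methods and asks whether more flexible choices of $\gamma$ can further reduce the influence of an objective with large curvature.

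To see how far such choices can go, we measure all methods by the usual criterion, the norm of the steepest descent direction. Let $L/\rho\le L_i\le L$, let $D$ bound the smallest of the $m$ initial optimality gaps, and put $\kappa=LD/\eps^2$. Steepest descent brings this norm below $\eps$ in $O(\kappa)$ evaluations~\citep{fliege2019}. \citet{sampaio2025} obtained an $\Omega(\kappa)$ lower bound from the scalar bound of \citet{carmon2020}. Neither bound involves $m$ or $\rho$. \citet{hu2026} proved $O(\eps^{-2})$ bounds for many aggregation rules, including Nash bargaining, with constants determined by a sum of all the objectives. We know of no earlier lower bound for~\eqref{eq:mop} that separates scale-invariant methods from steepest descent. A scale-invariant method has to serve every choice of units with a single run, and we show that this has a cost.

Our results are the following. The lower bounds hold in high dimension and for $\kappa$ at least a constant multiple of $m^3$.
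\begin{itemize}
\item Every scale-invariant descent method needs $\Omega(\min\{\rho,m\}\,\kappa)$ evaluations. A new choice of $\gamma$ in the subproblem of AC-NGDM attains this bound when the $L_i$ are known. With auto-conditioned estimates started at $L_0\le L$, it needs $O(m\kappa+m\log(L/L_0))$ evaluations.
\item Every scale-invariant method, monotone or not, deterministic or randomized, needs $\Omega(\min\{\rho,\sqrt m\}\,\kappa)$ evaluations. When the $L_i$ are known, a nonmonotone method attains this bound without leaving the initial level set.
\item AC-NGDM can need $\Omega(\rho\kappa)$ iterations on a bi-objective problem that AC-SDM solves in $O(\kappa)$ iterations.
\end{itemize}

Section~2 fixes the model and prepares the tools for the lower bounds. Sections~3 and~4 treat descent methods and nonmonotone methods, respectively. Section~5 contains the bi-objective example, and Section~6 lists the questions that remain.

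\section{Preliminaries}

\subsection{Notations and definitions}

Norms are Euclidean norms or the induced operator norms, and inequalities between vectors hold componentwise. We write $[m]=\{1,\ldots,m\}$ and $t_+=\max\{t,0\}$. The unit simplex is $\Delta_m$, the coordinate vectors are $e_i$, and $Jf$ is the Jacobian. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. A function is $L_i$-smooth if its gradient is $L_i$-Lipschitz, and then
\begin{equation}\label{eq:descent}
f_i(x+d)\le f_i(x)+\langle\nabla f_i(x),d\rangle+\frac{L_i}{2}\|d\|^2 .
\end{equation}

A \emph{problem} consists of $f$, a point $x^0$, and positive numbers $L_i$ such that $f_i$ is $L_i$-smooth. For $\rho\ge1$, let $\cP(m,L,\rho,D)$ be the class of problems, in any dimension, for which $\Omega=\{x:f(x)\le f(x^0)\}$ is bounded and
\[
\frac L\rho\le L_i\le L\quad(i\in[m]),\qquad
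\min_{i\in[m]}\Bigl(f_i(x^0)-\min_{x\in\Omega}f_i(x)\Bigr)\le D .
\]
The last quantity is the gap used in the nonconvex rates of \citet{jiang2026}, taken here at $x^0$. A point $x$ is \emph{$\eps$-critical} if $\|\sum_i\lambda_i\nabla f_i(x)\|\le\eps$ for some $\lambda\in\Delta_m$, and \emph{Pareto critical} if this holds with $\eps=0$. Throughout, $\kappa=LD/\eps^2$.

A \emph{method} receives $x^0,L_1,\ldots,L_m$ and evaluates $(f,Jf)$ at a sequence of points that begins with $x^0$. It accepts some of the evaluated points, immediately or later, as iterates $x^0,x^1,\ldots$; the others are trial points. All its decisions are measurable functions of the input, the earlier answers and a random seed. Its cost is the number of evaluations made until an $\eps$-critical point is accepted. This stopping test is applied from outside and is not part of the method.

A method is a \emph{descent method} if $f(x^k)\le f(x^{k-1})$ always holds. It is \emph{scale invariant} if, for every problem, every seed and all $c_1,\ldots,c_m>0$, replacing each $(f_i,L_i)$ by $(c_if_i,c_iL_i)$ changes none of its decisions. The method may be designed for fixed values of $m,L,\rho,D,\eps$, and it may ignore the $L_i$.

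Replacing $f$ by $x\mapsto af(x/s)$, with $a,s>0$, turns $(L,D,\eps)$ into $(aL/s^2,aD,a\eps/s)$. This preserves $\kappa$, $\rho$ and the classes of methods just defined. In proving a lower bound we may therefore prescribe $L$ and $\eps$.

\subsection{The steepest descent direction and its normalization}

For $\gamma\in\R^m_{++}$, let $-v_\gamma(x)$ be the point of least norm in the convex hull of the vectors $\nabla f_i(x)/\gamma_i$. The choice $\gamma=(1,\ldots,1)$ gives the steepest descent direction $v(x)$. Thus $x$ is $\eps$-critical exactly when $\|v(x)\|\le\eps$.

\begin{lemma}\label{lem:v}
For all $x$, $\gamma$ and $i$,
\[
\langle\nabla f_i(x),v_\gamma(x)\rangle\le-\gamma_i\|v_\gamma(x)\|^2,
\qquad
\|v(x)\|\le\bigl(\max_j\gamma_j\bigr)\|v_\gamma(x)\| .
\]
\end{lemma}
\begin{proof}
The first inequality is the optimality condition for projecting the origin onto a convex set. For the second, write $v_\gamma=-\sum_j\lambda_j\nabla f_j/\gamma_j$ with $\lambda\in\Delta_m$. Then $\|v_\gamma\|\ge(\sum_j\lambda_j/\gamma_j)\|v\|$.
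\end{proof}

By \eqref{eq:descent} and Lemma~\ref{lem:v}, the step $v(x)/L$ lowers every objective by at least $\|v(x)\|^2/(2L)$. Steepest descent therefore costs at most $2\kappa+1$ evaluations. This is the benchmark for our bounds.

Our hard problems arise by dividing a single objective by a constant.

\begin{lemma}\label{lem:scale}
Let $i\in[m]$, $r\ge1$ and $a>0$. Suppose that $F=(F_1,\ldots,F_m)$ satisfies
\[
\Bigl\|\sum_j\lambda_j\nabla F_j(x)\Bigr\|\ge a(1+r\lambda_i),\qquad\forall\lambda\in\Delta_m .
\]
Let $f_i=F_i/r$ and $f_j=F_j$ for $j\ne i$. Then $\|v(x)\|\ge a$ for $f$.
\end{lemma}
\begin{proof}
Given $\mu\in\Delta_m$, put $w_i=\mu_i/r$ and $w_j=\mu_j$ for $j\ne i$. By homogeneity,
$\|\sum_j\mu_j\nabla f_j\|=\|\sum_jw_j\nabla F_j\|\ge a(\sum_jw_j+\mu_i)\ge a$.
\end{proof}

\subsection{Chain functions}

We use a version of the chain of \citet{carmon2020}, of which one evaluation reveals at most one new coordinate. We also isolate the foremost link of the chain by a cutoff, an idea taken from \citet{arjevani2023}. Subtracting that link prevents an evaluation from revealing any new coordinate.

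Fix a nondecreasing $C^\infty$ function $\sigma$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put
\[
\Phi(s)=\frac1{1+e^{-s}},\qquad
\psi(s,s')=\sigma(-s)\Phi(-s')-\sigma(s)\Phi(s'),\qquad
\chi(s)=\sigma(4s)+\sigma(-4s).
\]
Then $0\le\chi\le1$, with $\chi(s)=0$ for $|s|\le1/4$ and $\chi(s)=1$ for $|s|\ge1/2$. For $u\in\R^N$ set $u_0=2$, $W_t(u)=\sum_{l=t}^N\chi(u_l)$, $W=W_1$, and
\[
H(u)=\sum_{t=1}^N\psi(u_{t-1},u_t),\qquad
E(u)=\sum_{t=1}^N\psi(u_{t-1},u_t)\bigl(1-\sigma(2W_t(u))\bigr).
\]

\begin{lemma}\label{lem:chain}
The following statements hold.
\begin{enumerate}
\item[(a)] $|H|\le\min\{N,1+W\}$, $|E|\le1$, $\|\nabla H\|^2\le C(1+W)$ and $\|\nabla W\|^2\le CW$. The norms of $\nabla E$, $\nabla^2E$, $\nabla^2H$ and $\nabla^2W$ are at most $C$.
\item[(b)] If $|u_N|<2$, there is $t\in[N]$ with $|u_t|<2$ and $\partial_tH(u)\le-1/10$.
\item[(c)] Let $0\le\nu<N$ and $|u_t|<1/4$ for all $t>\nu$. Then $H(u)$ is unchanged when the coordinates $t>\nu+1$ are set to zero, and $H(u)-E(u)$ is unchanged when the coordinates $t>\nu$ are set to zero.
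\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $|\psi|\le1$, and the first two derivatives of $\psi$ are bounded. Both $\psi$ and its gradient vanish when $|s|\le1$. Hence at most $1+W(u)$ terms of $H$ have a nonzero value or gradient at $u$. Each coordinate occurs in at most two terms, so the bounds on $H$ follow.

Since $\chi\ge0$ and $\chi''$ is bounded, $(\chi')^2\le C\chi$. Thus $\|\nabla W_t\|^2\le CW_t$ and $\|\nabla^2W_t\|\le C$. The function $1-\sigma(2W_t)$ vanishes where $W_t\ge1$, so its first two derivatives have norm at most $C$. The $t$th term of $E$ is supported in
\[
\{u:\ |u_{t-1}|\ge1,\ |u_l|\le1/2\text{ for all }l\ge t\}.
\]
These closed sets are pairwise disjoint, which gives the bounds on $E$.

(b) Take the first $t\ge1$ with $|u_t|<2$, so that $|u_{t-1}|\ge2$. Both partial derivatives of $\psi$ are nonpositive everywhere, and $\Phi'$ is even. Hence $\partial_tH(u)\le-\Phi'(u_t)\le-\Phi'(2)<-1/10$.

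(c) The terms with $t>\nu+1$ vanish in both sums, and the coordinates $t>\nu$ contribute nothing to any $W_l$. In particular $W_{\nu+1}(u)=0$, so the term $t=\nu+1$ cancels in $H-E$.
\end{proof}

Now let $u\in\R^q$ consist of several blocks $u^b\in\R^N$, and let $z$ be a further vector variable. A $C^2$ map $F(u,z)\in\R^m$ is \emph{regular} if $\|\nabla^2F_j\|\le C$ and $\nabla_uF_j$ is bounded for each $j$. The bound on $\nabla_uF_j$ may depend on $N$ and $m$. Given $R>0$ and a matrix $U\in\R^{n_0\times q}$ with orthonormal columns, the \emph{lift} of $F$ is the following function of $x=(y,z)$:
\[
\widehat F_j(y,z)=F_j\bigl(U^T\pi(y),z\bigr)+\tfrac12(\|y\|-R)_+^2,
\qquad
\pi(y)=\Bigl(1-\sigma\Bigl(\frac{\|y\|}{2R}\Bigr)\Bigr)y .
\]
At a point $(y,z)$ we always write $u=U^T\pi(y)$. The initial point is $x^0=0$.

\begin{lemma}\label{lem:lift}
Let $F$ be regular. For all sufficiently large $R$, and all $n_0$ and $U$, each $\widehat F_j$ is $C$-smooth and
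\[
\Bigl\|\sum_j\lambda_j\nabla_y\widehat F_j(y,z)\Bigr\|\ge\|g^\circ\|-\frac1{20},\qquad\forall\lambda\in\Delta_m .
\]
Here $g^\circ$ is the restriction of $g=\sum_j\lambda_j\nabla_uF_j(u,z)$ to the coordinates at which $u$ has modulus less than $2$.
\end{lemma}
\begin{proof}
Let $A\ge1$ bound all $\|\nabla_uF_j\|$. The map $\pi$ is the identity for $\|y\|\le2R$ and vanishes for $\|y\|\ge4R$. Its first and second derivatives have norms at most $C_0$ and $C_0/R$, where $C_0$ is absolute. The term $\frac12(\|y\|-R)_+^2$ is $1$-smooth. By the chain rule, $\widehat F_j$ is $C$-smooth when $R\ge A$.

Take $R\ge40\sqrt q\,(C_0+1)A$. The gradient in question equals $J\pi(y)^TUg+\theta y$, where $\theta\ge0$ and $\theta\|y\|=(\|y\|-R)_+$, with $\theta=0$ at $y=0$. If $\theta\|y\|\ge(C_0+1)A$, its norm is at least $A\ge\|g^\circ\|$. Otherwise $\|y\|<2R$ and $\theta\le(C_0+1)A/R$. Multiplying the gradient by $U^T$ then gives $g+\theta u$. On the coordinates retained in $g^\circ$, the vector $\theta u$ has norm at most $2\sqrt q\,\theta\le1/20$.
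\end{proof}

Suppose next that each block is declared \emph{open} on a Borel set of values of $z$ and \emph{closed} elsewhere. A regular $F$ is a \emph{chain function} if it has the following property. Whenever $0\le\nu_b<N$ and $|u^b_t|<1/4$ for all $b$ and all $t>\nu_b$, the values of $F$ in a neighborhood of $(u,z)$ are unchanged by setting to zero the coordinates $t>\nu_b+1$ of the blocks open at $z$ and the coordinates $t>\nu_b$ of the blocks closed at $z$.

The next lemma adapts the random rotation argument of \citet{woodworth2017} and \citet{carmon2020}.

\begin{lemma}\label{lem:hide}
Fix a chain function $F$, a number $R>0$, and a method together with its inputs $L_j$. When the method is run on $\widehat F$, let $\nu_b^k$ count the points, among its first $k$ evaluation points, at which block $b$ is open. There are $n_0$ and $U$ such that, with probability at least $9/10$, the $k$th evaluation point satisfies
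\begin{equation}\label{eq:good}
|u^b_t|<1/4\quad\text{for all $b$ and all $t>\nu_b^{k-1}$},
\end{equation}
simultaneously for all $k\le N$. In particular, $|u^b_N|<1/4$ at these points.
\end{lemma}
\begin{proof}
Draw $U$ uniformly and independently of the seed, and index its columns by pairs $(b,t)$. Consider a simulated run in which evaluation $k$ is answered by the lift formed with the columns $t>\nu_b^k$ replaced by zero. Call the remaining columns exposed.

For a fixed index set $I$, the event that $I$ is the exposed set after $k-1$ evaluations is determined by the seed and the columns in $I$. On that event, so is the next point $(y^k,z^k)$. Given these data, every other column is uniform on the unit sphere of a subspace of dimension at least $n_0-q$. Its inner product with $\pi(y^k)$ therefore has second moment at most $16R^2/(n_0-q)$. By Markov's inequality and a union bound, the simulated run violates \eqref{eq:good} with probability at most $256NqR^2/(n_0-q)$. This is at most $1/10$ for large $n_0$.

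If the simulated run satisfies \eqref{eq:good}, the definition of a chain function shows that each of its first $N$ answers is the true value and Jacobian of $\widehat F$. The true run then coincides with it. Averaging over $U$ gives a fixed matrix with the stated property.
\end{proof}

\section{Scale-invariant descent methods for multiobjective optimization}

With a parameter $\alpha>1$, the step of AC-NGDM is $v_{\alpha\gamma}(x)$. The decrease that it guarantees for $f_i$ is proportional to $\gamma_i$, so an objective of small curvature may gain very little. Algorithm~\ref{alg:bargain} averages this step with the bargaining solution of \citet{nash1950} for the decreases predicted by the quadratic models. \citet{navon2022} used the same solution concept for linear models on a ball. The estimates are updated as in AC-NGDM, but a step is discarded when they prove too small.

\begin{algorithm}[ht]
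\caption{Auto-conditioned bargaining descent method}\label{alg:bargain}
\begin{algorithmic}[1]
\Require $x^0\in\R^n$, $\alpha>1$, and initial estimates $\gamma^1\in\R^m_{++}$.
\For{$k=1,2,\ldots$, as long as $x^{k-1}$ is not Pareto critical}
\State Let $\delta_i(d)=-\langle\nabla f_i(x^{k-1}),d\rangle-\frac{\alpha\gamma_i^k}{2}\|d\|^2$ and compute
\[
\bar d^k=\argmax_{d:\ \min_i\delta_i(d)>0}\ \sum_{i=1}^m\ln\delta_i(d),
\qquad d^k=\tfrac12\bigl(\bar d^k+v_{\alpha\gamma^k}(x^{k-1})\bigr).
\]
\State For $i\in[m]$, set
\[
L_i^k=\frac{2\bigl(f_i(x^{k-1}+d^k)-f_i(x^{k-1})-\langle\nabla f_i(x^{k-1}),d^k\rangle\bigr)}{\|d^k\|^2},
\qquad\gamma_i^{k+1}=\max\{\gamma_i^k,L_i^k\}.
\]
\State If $L_i^k\le\alpha\gamma_i^k$ for all $i$, accept $x^k=x^{k-1}+d^k$. Otherwise keep $x^k=x^{k-1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

At a noncritical point, the set on which all $\delta_i$ are positive is nonempty, bounded, open and convex. The function $\sum_i\ln\delta_i$ is strictly concave there and tends to $-\infty$ at the boundary. Hence $\bar d^k$ is well defined. Multiplying $f_i$ and $\gamma_i^1$ by $c_i$ multiplies $\delta_i$, $L_i^k$ and $\gamma_i^k$ by $c_i$ and leaves the steps unchanged. In particular, the choice $\gamma_i^1=L_i$ gives a scale-invariant method.

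\subsection{The upper bound}

\begin{lemma}\label{lem:bargain}
Suppose that $0<L_0\le\gamma_i^k\le L$ for all $i$. Then
\[
\delta_i(d^k)\ge\frac{\|v(x^{k-1})\|^2}{4\alpha L}\Bigl(\frac1m+\frac{L_0}{L}\Bigr),\qquad i\in[m].
\]
\end{lemma}
\begin{proof}
Write $v=v(x^{k-1})$ and $d'=v/(\alpha L)$. Lemma~\ref{lem:v} gives $\delta_i(d')\ge\|v\|^2/(2\alpha L)$ for every $i$. By the concavity of the $\delta_j$ and the optimality of $\bar d^k$, the function
\[
t\mapsto\sum_j\ln\bigl((1-t)\delta_j(\bar d^k)+t\delta_j(d')\bigr),\qquad t\in[0,1],
\]
is largest at $t=0$. Differentiating yields the proportional fairness inequality $\sum_j\delta_j(d')/\delta_j(\bar d^k)\le m$ \citep[cf.][]{kelly1998}. All its terms are positive, so $\delta_i(\bar d^k)\ge\|v\|^2/(2\alpha Lm)$. Lemma~\ref{lem:v} also gives
\[
\delta_i(v_{\alpha\gamma^k})\ge\frac{\alpha\gamma_i^k}{2}\|v_{\alpha\gamma^k}\|^2\ge\frac{L_0\|v\|^2}{2\alpha L^2}.
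\]
Since $\delta_i$ is concave, averaging the two bounds proves the claim.
\end{proof}

\begin{theorem}\label{thm:descent-upper}
Consider a problem in $\cP(m,L,\rho,D)$, and let $0<L_0\le\gamma_i^1\le L$ for all $i$. Algorithm~\ref{alg:bargain} is a descent method and accepts an $\eps$-critical point within
\[
1+4\alpha\min\{L/L_0,m\}\,\kappa+m\log_\alpha(L/L_0)
\]
evaluations. If $\gamma_i^1=L_i$ for all $i$, then $1+4\alpha\min\{\rho,m\}\,\kappa$ evaluations suffice.
\end{theorem}
\begin{proof}
By \eqref{eq:descent}, $L_i^k\le L_i$, so the estimates stay in $[L_0,L]$. An accepted step lowers each $f_i$ by at least $\delta_i(d^k)>0$. The iterates therefore remain in $\Omega$. By Lemma~\ref{lem:bargain}, at most $4\alpha\min\{L/L_0,m\}\kappa$ steps are accepted from points that are not $\eps$-critical. A discarded step multiplies some estimate by more than $\alpha$, which can happen at most $m\log_\alpha(L/L_0)$ times. If $\gamma_i^1=L_i$, no step is discarded and we may take $L_0=L/\rho$.
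\end{proof}

The step $d^k$ solves the subproblem of AC-NGDM for another choice of $\gamma$. Indeed, the stationarity condition for $\bar d^k$ shows that $d^k=-\sum_i\mu_i\nabla f_i(x^{k-1})$ for some $\mu\ge0$. The numbers
\[
\tilde\gamma_i=-\frac{\langle\nabla f_i(x^{k-1}),d^k\rangle}{\alpha\|d^k\|^2}
\]
are positive, and $\sum_i\alpha\tilde\gamma_i\mu_i=1$. Thus $-d^k$ lies in the convex hull of the vectors $\nabla f_i(x^{k-1})/(\alpha\tilde\gamma_i)$ and has inner product $\|d^k\|^2$ with each of them. It follows that $d^k=v_{\alpha\tilde\gamma}(x^{k-1})$.

\subsection{The lower bound}

The following construction has $m-1$ regions, and the choice of units determines which one contains the $\eps$-critical points that can be found quickly. Any one region is easy to reach, but a monotone sequence can visit only a small fraction of them.

\begin{theorem}\label{thm:descent-lower}
There are absolute constants $c,C>0$ with the following property. Let $m\ge2$, $\rho\ge1$ and $\kappa\ge Cm^2$. For every scale-invariant descent method there is a problem in $\cP(m,L,\rho,D)$ on which, with probability at least $4/5$, no point accepted during the first $c\min\{\rho,m\}\,\kappa$ evaluations is $\eps$-critical.
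\end{theorem}
\begin{proof}
Let $N\ge m^2$ be an integer. Put $\tau=40N/m$ and $\phi(t)=\frac m{2\tau}(t-2\tau)^2$. For $u\in\R^N$ and $z\in\R^{m-1}$, define
\[
F_j(u,z)=H(u)+\phi(z_j)\quad(j<m),\qquad F_m(u,z)=H(u)+\sum_{j<m}z_j .
\]
Since $0<\phi''\le1$, Lemma~\ref{lem:chain} shows that $F$ is a chain function with one block, which is always open. Take $R$ from Lemma~\ref{lem:lift}, let $C_1$ be the smoothness constant given there, and take $U$ from Lemma~\ref{lem:hide} for the inputs $L_j=C_1$. In the lift, $H(u)$ is replaced by a coercive function $h(y)$ with $h\ge-N$ and $h(0)=-1/2$. The objectives $j<m$ show that $\Omega$ is bounded.

Write $G_j=\widehat F_j-\widehat F_j(0)$. The inequality $\phi(t)-\phi(0)\ge-2mt$ gives
\begin{equation}\label{eq:budget}
\sum_{j<m}G_j(y,z)+2m\,G_m(y,z)\ge(3m-1)\bigl(h(y)-h(0)\bigr)\ge-3mN .
\end{equation}
The first inequality implies that $h(y)\le h(0)$ on $\Omega$.

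Run the method on $\widehat F$ for $N$ evaluations. Call $j<m$ \emph{visited} if some accepted point has $|z_j-2\tau|<\tau$. At such a point
\[
G_j\le\phi(z_j)-\phi(0)\le-\tfrac32m\tau=-60N .
\]
By monotonicity, the last accepted point satisfies $G_j\le-60N$ for every visited $j$ and $G_j\le0$ for all other $j\in[m]$. By \eqref{eq:budget}, at most $m/20\le(m-1)/10$ indices are visited. Hence some fixed $i<m$ is visited with probability at most $1/10$.

With probability at least $4/5$, the index $i$ is not visited and \eqref{eq:good} holds. In that case take an accepted point and $\lambda\in\Delta_m$, and put $\Gamma=\|\sum_j\lambda_j\nabla\widehat F_j\|$. Lemmas~\ref{lem:chain}(b) and~\ref{lem:lift} give $\Gamma\ge1/20$. Since $|\phi'(z_i)|\ge m$, the derivative in $z_i$ gives
\[
\Gamma\ge|\lambda_m+\lambda_i\phi'(z_i)|\ge m\lambda_i-1 .
\]
Thus $1+m\lambda_i\le\Gamma+2\le41\Gamma$.

Let $r=\min\{\rho,m\}$, and form $f$ by dividing $\widehat F_i$ and its constant $C_1$ by $r$. Scale invariance leaves the run unchanged. On the event above, Lemma~\ref{lem:scale} gives $\|v\|\ge1/41$ at every accepted point. Moreover,
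\[
f_i(0)-\inf f_i\le\frac{N+\phi(0)}r=\frac{81N}r .
\]
Finally, prescribe $L=C_1$ and $\eps=1/42$, so that $D=\kappa\eps^2/L$, and choose $N=\lfloor rD/81\rfloor$. If $\kappa\ge Cm^2$ with $C$ large, then $N\ge m^2$ and $N\ge cr\kappa$.
\end{proof}

\section{Scale-invariant nonmonotone methods for multiobjective optimization}

Without monotonicity, the factor $m$ can be reduced to $\sqrt m$. Algorithm~\ref{alg:branch} first lowers all objectives by normalized steps. From the point reached, it then pursues each objective in turn with steps that may be $\sqrt m$ times as long as the shortest normalized step. The decrease already achieved absorbs the curvature error of these longer steps. Their direction is the projection of $-\nabla f_i$ onto the cone of common non-ascent directions, which also appears in \citet{lopez2017} and \citet{quinton2024}.

\begin{algorithm}[ht]
\caption{Branching normalized gradient method}\label{alg:branch}
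\begin{algorithmic}[1]
\Require $x^0\in\R^n$ and $\gamma=(L_1,\ldots,L_m)$. Every evaluated point is accepted.
\For{$K=1,2,4,\ldots$}
\State Starting from $x^0$, take $mK$ steps $x\gets x+v_\gamma(x)$.
\State Let $\bar x$ be the point reached and $\eta$ the length of the shortest of these steps.
\For{$i=1,\ldots,m$}
\State Starting from $\bar x$, take $K$ steps $x\gets x+d$, where $d$ is the least-norm element of
\[
\argmin\bigl\{\langle\nabla f_i(x),d\rangle:\ Jf(x)d\le0,\ \|d\|\le\sqrt m\,\eta\bigr\}.
\]
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Neither kind of step changes when $(f_i,L_i)$ is multiplied by $c_i$, so the method is scale invariant.

\subsection{The upper bound}

\begin{theorem}\label{thm:general-upper}
On every problem in $\cP(m,L,\rho,D)$, all points generated by Algorithm~\ref{alg:branch} lie in $\Omega$, and an $\eps$-critical point is found within
\[
\max\bigl\{2m,\ 8\min\{2\rho,\sqrt m\}\,\kappa\bigr\}
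\]
evaluations.
\end{theorem}
\begin{proof}
The round with parameter $K$ needs $2mK$ evaluations, one at the starting point of each step. By \eqref{eq:descent} and Lemma~\ref{lem:v}, the normalized steps are monotone and
\begin{equation}\label{eq:trunk}
f_j(\bar x)\le f_j(x^0)-\tfrac12mKL_j\eta^2,\qquad j\in[m].
\end{equation}
Each step in a branch satisfies
\begin{equation}\label{eq:branch}
f_j(x+d)\le f_j(x)+\langle\nabla f_j(x),d\rangle+\tfrac12mL_j\eta^2,\qquad j\in[m],
\end{equation}
with a nonpositive inner product. A branch has $K$ steps, so it stays in $\Omega$.

Suppose that no point evaluated in this round is $\eps$-critical. Then $\eta>\eps/L$ by Lemma~\ref{lem:v}. Choose $i$ with $f_i(x^0)-\min_\Omega f_i\le D$. Since $L_i\ge L/\rho$, inequality \eqref{eq:trunk} gives $mK<2\rho\kappa$. In branch $i$, the vector $\sqrt m\,\eta\,v(x)/\|v(x)\|$ is feasible, so
\[
\langle\nabla f_i(x),d\rangle\le-\sqrt m\,\eta\|v(x)\|<-\sqrt m\,\eps^2/L .
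\]
Add \eqref{eq:trunk} to the $K$ inequalities \eqref{eq:branch} of this branch, with $j=i$. The quadratic terms cancel, and we obtain $K\sqrt m\,\eps^2/L<D$. Hence
\[
mK<Q:=\min\{2\rho,\sqrt m\}\,\kappa .
\]
The first successful round thus has either $K=1$ or $mK<2Q$. The total cost is at most $2m$ in the first case and at most $4mK<8Q$ in the second.
\end{proof}

The point found is no worse than $x^0$ in any objective. This is consistent with Theorem~\ref{thm:descent-lower}, because the branch that contains the point depends on the units.

\subsection{The lower bound}

We give every objective $m$ private chains and add one chain common to all. An auxiliary variable $z$ opens at most $2m$ of the $m^2$ private chains at a time. If a convex combination of the gradients is small, then $z$ must be nearly proportional to its weights, and chains are open for the objectives of nearly largest weight. As a result, each objective acts as if its gradient had norm of order $\sqrt m$, although one evaluation reveals only $O(1)$ coordinates per objective on average.

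Let $N\ge m^3$ be an integer. The blocks are $u^0$ and $u^{jl}$, $j,l\in[m]$, and $z\in\R^m$. Define
\[
p_j(z)=\frac{\exp(z_j/\sqrt m)}{\sum_{s=1}^m\exp(z_s/\sqrt m)},\qquad
w_{jl}(z)=\sigma\Bigl(\frac{2mp_j(z)}{l}\Bigr),
\]
and
\begin{equation}\label{eq:hard}
\begin{aligned}
S_j(u,z)&=\sum_{l=1}^m\Bigl(H(u^{jl})-\bigl(1-w_{jl}(z)\bigr)E(u^{jl})\Bigr),\\
F_j(u,z)&=H(u^0)+S_j(u,z)+\tfrac12\|z-m^{3/2}e_j\|^2 .
\end{aligned}
\end{equation}
The block $u^0$ is always open, and $u^{jl}$ is open when $l\le2mp_j(z)$. Since $\sum_jp_j=1$, at most $2m$ private blocks are open at any point.

\begin{lemma}\label{lem:regular}
The map $F$ in \eqref{eq:hard} is a chain function. Moreover, $\|\nabla_zS_j\|\le C\sqrt m$ and $\|\nabla^2S_j\|\le C$.
\end{lemma}
\begin{proof}
The gradient of $\ln p_j$ is $(e_j-p)/\sqrt m$, and its Hessian is $-(\operatorname{diag}p-pp^T)/m$. The function $t\mapsto\sigma(e^t)$ has bounded first and second derivatives. Hence $\|\nabla w_{jl}\|\le C/\sqrt m$ and $\|\nabla^2w_{jl}\|\le C/m$. Together with $|E|\le1$, this bounds $\nabla_zS_j$. By Lemma~\ref{lem:chain}(a), the second derivative of $S_j$ in a direction $(\xi,\zeta)$ has modulus at most
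\[
C\sum_{l=1}^m\Bigl(\|\xi^{jl}\|^2+\frac{\|\xi^{jl}\|\,\|\zeta\|}{\sqrt m}+\frac{\|\zeta\|^2}{m}\Bigr)\le C\bigl(\|\xi\|^2+\|\zeta\|^2\bigr).
\]
The same lemma and $W\le N$ show that $\nabla_uF_j$ is bounded, so $F$ is regular. The $l$th summand of $S_j$ equals $w_{jl}H+(1-w_{jl})(H-E)$, and $w_{jl}$ vanishes near every $z$ at which its block is closed. The chain property now follows from Lemma~\ref{lem:chain}(c).
\end{proof}

\begin{lemma}\label{lem:noncritical}
There is an absolute constant $a>0$ with the following property. Let $R$ be as in Lemma~\ref{lem:lift}, and let $|u_N^b|<2$ for every block $b$. Then
\[
\Bigl\|\sum_j\lambda_j\nabla\widehat F_j(y,z)\Bigr\|\ge a\bigl(1+\sqrt m\,\lambda_i\bigr),\qquad\forall\lambda\in\Delta_m,\quad i\in[m].
\]
\end{lemma}
\begin{proof}
Denote the left-hand side by $\Gamma$, and let $g$ and $g^\circ$ be as in Lemma~\ref{lem:lift}. The common block of $g$ is $\nabla H(u^0)$. If $l\le mp_j$, then $w_{jl}=1$, and the corresponding block of $g$ is $\lambda_j\nabla H(u^{jl})$. Lemma~\ref{lem:chain}(b) and $\sum_j\lambda_j^2\le1$ give
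\[
100\|g^\circ\|^2\ge1+\sum_j\lambda_j^2\lfloor mp_j\rfloor
\ge\max\Bigl\{1,\ m\sum_jp_j\lambda_j^2\Bigr\}
\ge\max\bigl\{1,\ m\langle p,\lambda\rangle^2\bigr\}.
\]
In particular $\|g^\circ\|\ge1/10$, so Lemma~\ref{lem:lift} yields $\Gamma\ge\|g^\circ\|/2$. Therefore
\begin{equation}\label{eq:Gamma}
20\Gamma\ge\max\bigl\{1,\ \sqrt m\,\langle p,\lambda\rangle\bigr\}.
\end{equation}

The gradient in $z$ is $z-m^{3/2}\lambda+\sum_j\lambda_j\nabla_zS_j$. Hence $\|z-m^{3/2}\lambda\|\le\Gamma+C\sqrt m$. By the definition of $p$,
\[
\langle e_i-p,z\rangle=\sqrt m\Bigl(\ln p_i-\sum_jp_j\ln p_j\Bigr)\le\sqrt m\ln m .
\]
Since $\|e_i-p\|\le2$, these two estimates imply
\[
m^{3/2}\bigl(\lambda_i-\langle p,\lambda\rangle\bigr)\le2\Gamma+C\sqrt m+\sqrt m\ln m .
\]
Dividing by $m$ and using \eqref{eq:Gamma}, we get $\sqrt m\,\lambda_i\le21\Gamma+C$. As $\Gamma\ge1/20$, it follows that $1+\sqrt m\,\lambda_i\le C\Gamma$.
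\end{proof}

The private chains give each objective a gap of order $mN$. We shall reduce this gap to $O(N)$ for one objective that the method has explored little. Put
\[
V_i(u)=\sum_{l=1}^mW(u^{il}),\qquad
\widetilde S_i=\Bigl(1-\sigma\Bigl(\frac{V_i}{20N}\Bigr)\Bigr)S_i .
\]
Let $F^{(i)}$ be the map obtained from $F$ by replacing $S_i$ with $\widetilde S_i$ in the $i$th objective.

\begin{lemma}\label{lem:cap}
The map $F^{(i)}$ is regular and agrees with $F$ on the open set $\{V_i<20N\}$. All components of its lift are coercive, and $\widehat F^{(i)}_i(0)-\inf\widehat F^{(i)}_i\le87N$.
\end{lemma}
\begin{proof}
The cutoff factor equals $1$ where $V_i\le20N$ and $0$ where $V_i\ge40N$. On $\{V_i\le40N\}$, Lemmas~\ref{lem:chain}(a) and~\ref{lem:regular} give
\[
|S_i|\le2m+V_i\le42N,\qquad
\|\nabla S_i\|^2\le C(m+V_i)\le CN,\qquad
\|\nabla V_i\|^2\le CN .
\]
Also $\|\nabla^2V_i\|\le C$. The cutoff factor thus has gradient at most $C/\sqrt N$ and Hessian at most $C/N$ in norm. By the product rule, $|\widetilde S_i|\le42N$, $\|\nabla\widetilde S_i\|\le C\sqrt N$ and $\|\nabla^2\widetilde S_i\|\le C$ everywhere. So $F^{(i)}$ is regular.

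The $j$th component of the lift is a bounded function plus $\frac12(\|y\|-R)_+^2+\frac12\|z-m^{3/2}e_j\|^2$, and is therefore coercive. For $j=i$ the bounded part has modulus at most $43N$. The gap is then at most $86N+m^3/2\le87N$.
\end{proof}

\begin{theorem}\label{thm:general-lower}
There are absolute constants $c,C>0$ with the following property. Let $m\ge2$, $\rho\ge1$ and $\kappa\ge Cm^3$. For every scale-invariant method there is a problem in $\cP(m,L,\rho,D)$ on which, with probability at least $4/5$, none of the first $c\min\{\rho,\sqrt m\}\,\kappa$ evaluation points is $\eps$-critical. All objectives of this problem are coercive, and one of them satisfies $f_i(x^0)-\inf_{\R^n}f_i\le D$.
\end{theorem}
\begin{proof}
Choose $R$ so large that Lemma~\ref{lem:lift} applies to $F,F^{(1)},\ldots,F^{(m)}$, and let $C_1$ be a common absolute smoothness constant for their lifts. Take $U$ from Lemma~\ref{lem:hide} for $F$ and the inputs $L_j=C_1$. We use these $R$ and $U$ in all the lifts.

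Run the method on $\widehat F$ for $N$ evaluations, and put $Z_j=\sum_l\nu_{jl}^N$. At most $2m$ private blocks are open at each point, so $\sum_jZ_j\le2mN$. Fix $i$ with $\mathbb E Z_i\le2N$. By Markov's inequality and Lemma~\ref{lem:hide}, with probability at least $4/5$ we have both $Z_i<20N$ and \eqref{eq:good}.

On this event, $V_i\le Z_i<20N$ at all $N$ evaluation points. By Lemma~\ref{lem:cap}, $\widehat F$ and $\widehat F^{(i)}$ have the same values and Jacobians there. By induction, the method with the same seed evaluates the same $N$ points on $\widehat F^{(i)}$, and the inequality of Lemma~\ref{lem:noncritical} holds for $\widehat F^{(i)}$ at each of them.

Let $r=\min\{\rho,\sqrt m\}$, and form $f$ from $\widehat F^{(i)}$ by dividing the $i$th objective and its constant $C_1$ by $r$. By scale invariance the evaluation points are again unchanged. Lemma~\ref{lem:scale} gives $\|v\|\ge a$ at all of them, while Lemma~\ref{lem:cap} gives coercivity and $f_i(0)-\inf f_i\le87N/r$.

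Prescribe $L=C_1$ and $\eps=a/2$, so that $D=\kappa\eps^2/L$, and choose $N=\lfloor rD/87\rfloor$. If $\kappa\ge Cm^3$ with $C$ large, then $N\ge m^3$ and $N\ge cr\kappa$.
\end{proof}

\section{Comparison with AC-SDM and AC-NGDM}

Both methods of \citet{jiang2026} start from an estimate $L_0$, compute $L_i^k$ as in Algorithm~\ref{alg:bargain}, and accept every step. AC-NGDM takes the step $v_{\alpha\gamma^k}(x^{k-1})$ and keeps a running maximum $\gamma_i^k$ for each objective. AC-SDM takes the step $v(x^{k-1})/(\alpha\gamma_k)$, where $\gamma_k$ is the running maximum over all objectives. We consider their iterates under the common stopping test $\|v\|\le\eps$.

Jiang's nonconvex rate for AC-NGDM bounds the length of the step. Converting it into a bound on $\|v\|$ by Lemma~\ref{lem:v} gives a count of order $(L/L_0)\kappa$ after an initial phase, with the gap measured at the end of that phase. The next example shows that the factor $L/L_0$ can occur.

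\begin{proposition}\label{prop:example}
Let $\alpha>1$, $L\ge4L_0$ and $D\ge8\eps^2/L_0$. There is a problem in $\cP(2,L,L/L_0,D)$, with $n=2$ and all level sets bounded, on which AC-SDM reaches an $\eps$-critical point within $2\alpha\kappa$ iterations, whereas no iterate $x^k$ of AC-NGDM with
\[
k\le\frac{\alpha L}{256L_0}\,\kappa
\]
is $\eps$-critical.
\end{proposition}
\begin{proof}
Put $a=2\eps$, $\tau=a/(2\alpha L_0)$, $b=D/(2a)$ and $B=\tau+bL/(4L_0)$. The assumption on $D$ gives $\tau\le b/2$. Let $x^0=0$ and
\[
\begin{aligned}
f_1(s,t)&=-as+L\int_0^s\bigl(\min\{\xi,\tau-\xi\}\bigr)_+\,d\xi+\frac L2(s-B)_+^2,\\
f_2(s,t)&=-at+\frac{L_0}2(t-b)_+^2 .
\end{aligned}
\]
These functions are $L$-smooth and $L_0$-smooth, respectively, and each is coercive in its own variable. Furthermore, $f_2(0)-\inf f_2=ab+a^2/(2L_0)\le D$.

In AC-SDM we have $L_0\le\gamma_k\le L$. By \eqref{eq:descent} and Lemma~\ref{lem:v}, every step lowers $f_2$ by at least $\|v(x^{k-1})\|^2/(2\alpha L)$. This proves the first claim.

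At the origin and on the set $X=[\tau,B]\times(-\infty,b]$, the gradients are $-ae_1$ and $-ae_2$. At these points
\[
\|v\|=\frac a{\sqrt2}>\eps,\qquad
v_{\alpha\gamma}=\frac a\alpha\cdot\frac{(\gamma_1,\gamma_2)}{\gamma_1^2+\gamma_2^2}.
\]
The first step of AC-NGDM leads to $(\tau,\tau)\in X$. The integral in $f_1$ then equals $\tau^2/4$, so $L_1^1=L/4$ and $L_2^1=0$. Both objectives are affine on $X$. Hence the estimates remain $(L/4,L_0)$ while the iterates stay in $X$.

Each such step adds at most $16aL_0/(\alpha L^2)$ to $t$, and adds $L/(4L_0)$ times as much to $s$ as to $t$. By the choice of $B$, the iterates leave $X$ only when $t>b$. They therefore remain in $X$ as long as
\[
k-1\le\frac b2\cdot\frac{\alpha L^2}{16aL_0}=\frac{\alpha L}{256L_0}\,\kappa .\qedhere
\]
\end{proof}

On the same problem and from the same initial estimates, Algorithm~\ref{alg:bargain} needs at most $1+8\alpha\kappa+2\log_\alpha(L/L_0)$ evaluations, by Theorem~\ref{thm:descent-upper}.

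\section{Conclusion}

For smooth nonconvex problems of unrestricted dimension, with known Lipschitz constants and $\kappa\ge Cm^3$, scale invariance multiplies the optimal cost by a factor of order $\min\{\rho,\sqrt m\}$. For descent methods the factor is of order $\min\{\rho,m\}$. A more flexible choice of $\gamma$ in AC-NGDM can thus replace the imbalance $\rho$ by the number of objectives whenever that number is smaller. No scale-invariant choice that preserves descent does better by more than a constant, and no scale-invariant method recovers the guarantee of steepest descent uniformly in $m$ and $\rho$.

Our lower bounds do not cover convex objectives or fixed dimension, and we have not determined the smallest $\kappa$ for which they hold. Algorithm~\ref{alg:branch} uses the constants $L_i$. We do not know whether the factor $\sqrt m$ can be attained on $\cP(m,L,\rho,D)$ with auto-conditioned estimates alone.

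\end{document}
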